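\documentclass{article}
\usepackage[margin=1.15in]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{lem}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\w}{\boldsymbol{w}}
\newcommand{\x}{\boldsymbol{x}}
\newcommand{\s}{\boldsymbol{s}}
\newcommand{\tL}{\tilde{L}}

\title{Classifier Shift without Posteriors:\\ A Simple Proof of the FedShift Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In federated learning, clients with different class proportions generally have different optimal models. The FedShift theorem of Shen, Wang and Lv states that, after a suitable shift of the logits, a locally optimal model is also globally optimal. The usual proof solves both optimization problems and compares the solutions by Bayes' theorem. We give a proof that solves neither. Interpolating two classifiers class by class turns any improvement of the global loss into an improvement of the local loss, and checking this takes one use of the convexity of the exponential function. The same inequality compares the local and global excess losses with optimal constants and leads to the strongly convex convergence bound. Small examples show that the assumptions cannot be dropped.
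\end{abstract}

\section{Introduction}

Federated learning trains one model on data that remain with many clients \citep{mcmahan2017}. A class that is common at one client may be rare at another, so local training pulls the clients toward different models. To remove this disagreement, \citet{shen2023} proposed FedShift, in which a client adds to each logit the logarithm of the ratio between the local and the global probability of that class. Their main result, Theorem~1 of their paper, says that a minimizer of the shifted local cross entropy also minimizes the global cross entropy.

Their proof identifies the minimizer. It first uses the fact that cross entropy is minimized only by the true posterior, which is Gibbs' inequality together with its equality case. It then expands the local posterior by Bayes' theorem, inverts the softmax, removes the shift, and recognizes the global posterior by Bayes' theorem again. A second use of Gibbs' inequality gives global optimality.

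In this work, we show that none of these steps is needed. Given two classifiers $f$ and $h$, we write down a third classifier $g$ whose local gain over $f$ is at least a fixed positive multiple of the global gain of $h$ over $f$. If $f$ cannot be improved locally, it therefore cannot be improved globally. The proof takes a few lines from the definition of the loss, and its only tool is
\[
e^{(1-\lambda)a+\lambda b}\le(1-\lambda)e^a+\lambda e^b,\qquad 0\le\lambda\le1 .
\]
Since no equality case is involved, the argument covers approximate minimizers as well.

\section{Related Works}

Correcting a classifier for a change of class probabilities is an old idea. It appears as the intercept correction in case-control studies \citep{anderson1972,prentice1979} and as the posterior correction of \citet{saerens2002}. \citet[Section~2]{fithian2014} give a very short derivation for two classes, by applying Bayes' rule to the log-odds. They also explain why the correction can fail for a misspecified model.

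As for training with shifted logits, the closest earlier results are Balanced Softmax \citep[Theorem~1]{ren2020} and the consistency of logit adjustment \citep[Theorem~1]{menon2021}, both for a uniform target distribution of labels. \citet{zhang2022} and \citet{xu2023} use related losses in federated learning. More recently, \citet{cortes2025} bound the excess balanced classification error in terms of the excess logit-adjusted loss, through conditional risks and a Pinsker-type inequality.

All the consistency proofs we know in this line pass through the posterior. The posterior identity itself is quick to derive, but it becomes a statement about minimizers only when combined with the characterization of the cross-entropy optimum. Our proof uses neither the identity nor the characterization. To our knowledge, the interpolation argument has not been used for this purpose before. The reweighting identity \eqref{reweight} and the stochastic gradient recursion in Theorem~\ref{conv} are standard. Lemma~\ref{compare} is in the spirit of the perturbation lemma of \citet{holley1987}, which compares entropies under a bounded change of measure, although we do not use that result.

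Section~\ref{main} formulates the problem, proves the theorem, and derives the consequences for convergence. The proof of the theorem is complete at the end of Section~\ref{method}. Section~\ref{examples} tests the assumptions and the constants on examples, and Section~\ref{conclusion} concludes.

\section{FedShift by Classwise Interpolation}
\label{main}

\subsection{Problem Formulation}

Let $\mathcal X$ be a measurable input space and $\{1,\dots,K\}$ the label space, with $K\ge2$. Client $i\in\{1,\dots,N\}$ has data distribution $P_i$, and $P$ is the global distribution. A \emph{classifier} is a measurable map $f:\mathcal X\to\R^K$, and the model with parameter $\w$ is a classifier $f_{\w}$. The cross entropy of a logit vector $\boldsymbol z$ is
\[
\ell(\boldsymbol z,y)=\ln\sum_{k=1}^K e^{z_k}-z_y\ \ge\ 0 .
\]
It does not change when the same number is added to all $K$ logits. Fix a client $i$ and put
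\[
r_k=\frac{P_i(y=k)}{P(y=k)},\qquad \s_i=(\ln r_1,\dots,\ln r_K).
\]
The global loss and the local loss of FedShift are
\[
L(f)=\E_{P}\big[\ell(f(\x),y)\big],\qquad
\tL_i(f)=\E_{P_i}\big[\ell(f(\x)+\s_i,y)\big].
\]
Write $L^*$ and $\tL_i^*$ for their infima over all classifiers. Both are finite, as $f=0$ shows.

\citet{shen2023} do not list hypotheses in the statement of their theorem, but their proof uses the following two. Section~\ref{examples} shows that the statement is false if either is omitted.

\paragraph{Class imbalance} The clients differ only in their class probabilities, and the shift is finite.

\begin{assumption}
\label{imbalance}
For all $i$ and $k$, the probabilities $P_i(y=k)$ and $P(y=k)$ are positive, and $P_i(\x\mid y=k)=P(\x\mid y=k)$.
\end{assumption}

Summing over the classes, we get for every measurable $\varphi\ge0$
\begin{equation}
\label{reweight}
\E_{P_i}\big[\varphi(\x,y)/r_y\big]=\E_P\big[\varphi(\x,y)\big].
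\end{equation}

\paragraph{Model capacity} Minimizing over the parameter is as good as minimizing over the outputs.

\begin{assumption}
\label{capacity}
For the client under consideration, $\inf_{\w}\tL_i(f_{\w})=\tL_i^*$.
\end{assumption}

The original proof uses this in the form that the optimal shifted model outputs the local posterior. Our assumption asks no more than that.\footnote{For any positive predicted probabilities $q(\cdot\mid\x)$, the bound $\ln t\le t-1$ gives $\E_{P_i}\ln\frac{q(y\mid\x)}{P_i(y\mid\x)}\le0$. So a shifted model that outputs the local posterior attains $\tL_i^*$. This remark only compares the two formulations and is not used below.}

\subsection{Method}
\label{method}

We begin with the intuition. Suppose that $h$ is globally better than $f$. The client sees class $k$ exactly $r_k$ times as often as it occurs globally. We therefore move the $k$-th logit from $f_k$ toward $h_k$ by a fraction proportional to $1/r_k$, so that each class contributes with its global weight. The shifted softmax denominator carries the same factors $r_k$, and for this reason the move cannot increase it.

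\begin{thm}[\citealp{shen2023}]
\label{thm1}
Under Assumptions~\ref{imbalance} and~\ref{capacity}, every minimizer $\w_i^*$ of the local loss $\tL_i(f_{\w})$ minimizes the global loss $L(f_{\w})$. In fact, $L(f_{\w_i^*})\le L(h)$ for every classifier $h$.
\end{thm}

\noindent\textbf{Proof:} Let $f$ and $h$ be classifiers. Without changing any loss, normalize them so that $\sum_k e^{f_k}=\sum_k e^{h_k}=1$ at every input. Put $m=\min_k r_k>0$ and
\[
g_k=f_k+\frac{m}{r_k}\,(h_k-f_k),\qquad k=1,\dots,K.
\]
Since $0<m/r_k\le1$, convexity of the exponential gives
\[
\sum_k r_ke^{g_k}\ \le\ \sum_k\big[(r_k-m)e^{f_k}+m\,e^{h_k}\big]\ =\ \sum_k r_ke^{f_k}.
\]
The two outer sums are the softmax denominators of $g+\s_i$ and $f+\s_i$. Hence
\[
\ell(g+\s_i,y)-\ell(f+\s_i,y)\ \le\ f_y-g_y\ =\ \frac{m}{r_y}\big[\ell(h,y)-\ell(f,y)\big].
\]
Move the two subtracted losses across, so that all terms are nonnegative, and average over $P_i$ using \eqref{reweight}:
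\begin{equation}
\label{exchange}
\tL_i(g)+m\,L(f)\ \le\ \tL_i(f)+m\,L(h).
\end{equation}
For $f=f_{\w_i^*}$ we have $\tL_i(f)=\tL_i^*\le\tL_i(g)$, and $\tL_i^*$ is finite. Thus $L(f)\le L(h)$. \hfill\qedsymbol

\medskip
Note that \eqref{exchange} holds for every pair $f,h$. Assumption~\ref{capacity} and the optimality of $\w_i^*$ enter only in the last line.

\subsection{Convergence Analysis}

Inequality \eqref{exchange} also controls models that are not optimal, whatever the model capacity.

\begin{lem}
\label{compare}
Under Assumption~\ref{imbalance}, with $m=\min_k r_k$ and $M=\max_k r_k$, every classifier $f$ satisfies
\[
m\,\big(L(f)-L^*\big)\ \le\ \tL_i(f)-\tL_i^*\ \le\ M\,\big(L(f)-L^*\big).
\]
\end{lem}

\noindent\textbf{Proof:} In \eqref{exchange}, bound $\tL_i(g)$ below by $\tL_i^*$ and take the infimum over $h$. This is the left inequality. Now interchange $P$ and $P_i$. The shift becomes $-\s_i$ and the smallest ratio becomes $1/M$. The classifier $f+\s_i$ then has global loss $\tL_i(f)$ and local loss $L(f)$, and the two infima are interchanged as well. The left inequality for this classifier is the right inequality for $f$. \hfill\qedsymbol

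\medskip
We next recover the strongly convex convergence bound. Write $F_i(\w)=\tL_i(f_{\w})$ for $\w\in\R^d$, and fix an initial model $\bar\w^0$. In each round, every client starts from $\bar\w^t$ and takes $I\ge1$ steps $\w\gets\w-\eta\boldsymbol v$, where $\boldsymbol v$ is a stochastic gradient. The server forms $\bar\w^{t+1}$ as a fixed convex combination of the results.

\begin{assumption}
\label{sgd}
Each $F_i$ is differentiable and $\mu$-strongly convex. At each step of client $i$, the conditional mean of $\boldsymbol v$ given the past is $\nabla F_i(\w)$, and $\E\|\boldsymbol v\|_2^2\le G^2$.
\end{assumption}

We require the moment bound only along the iterates, since a bound on all of $\R^d$ is incompatible with strong convexity \citep{nguyen2018}.

\begin{thm}
\label{conv}
Let Assumptions~\ref{imbalance}--\ref{sgd} hold for all clients, and let $0<\eta\le1/\mu$. Then $L(f_{\w})$ has a unique minimizer $\w^*$, and for $t\ge1$,
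\[
\E\|\bar\w^t-\w^*\|_2^2\ \le\ (1-\eta\mu)^{2It}\,\|\bar\w^0-\w^*\|_2^2+\frac{\eta}{\mu}G^2 .
\]
\end{thm}

\noindent\textbf{Proof:} Let $\w^*$ be the unique minimizer of $F_1$. Theorem~\ref{thm1} gives $L(f_{\w^*})=L^*$. By Lemma~\ref{compare}, any $\w$ with $L(f_{\w})=L^*$ minimizes every $F_i$. So $\w^*$ is the only global minimizer, and $\nabla F_i(\w^*)=0$ for all $i$. Strong convexity now gives $\langle\nabla F_i(\w),\w-\w^*\rangle\ge\mu\|\w-\w^*\|_2^2$.

Put $\rho=(1-\eta\mu)^2$ and $c=\eta G^2/\mu$. Let $D$ and $D'$ be the values of $\E\|\w-\w^*\|_2^2$ before and after one local step. Expanding the square and using $1-\rho\ge\eta\mu$, we get
\[
D'\le(1-2\eta\mu)D+\eta^2G^2\le\rho D+(1-\rho)c ,
\]
that is, $D'-c\le\rho(D-c)$. After $I$ steps and averaging, convexity of the squared norm gives
\[
\E\|\bar\w^{t+1}-\w^*\|_2^2-c\ \le\ \rho^I\big(\E\|\bar\w^{t}-\w^*\|_2^2-c\big).
\]
Iterating over the rounds proves the claim. \hfill\qedsymbol

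\medskip
This implies the bound in Theorem~2 of \citet{shen2023}, where the range of $\eta$ is left implicit. For $\bar\w^{t+1}$, that bound has the exponent $(I+1)t$ in place of $2I(t+1)$, and it multiplies $\eta G^2/\mu$ by a geometric sum that is at least $1$. Their lower bound for FedAvg and their non-convex bound are separate results, which we do not treat.

\section{Examples}
\label{examples}

\subsection{Impact of Model Capacity}

The failure of the shift for restricted models is known \citep{fithian2014,cortes2025}. Here is an instance that can be checked by hand. Let $K=2$ and $\mathcal X=\{-1,1\}$. Class $1$ always has $x=1$, while class $2$ has $x$ uniform. Two clients have $P_1(y=1)=7/8$ and $P_2(y=1)=1/8$, and $P=(P_1+P_2)/2$, so Assumption~\ref{imbalance} holds. For the model $f_w(x)=(wx,0)$ and $u=e^w$,
\begin{align*}
L(f_w)&=\tfrac34\ln\big(1+\tfrac1u\big)+\tfrac14\ln(1+u),\\
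\tL_1(f_w)&=\tfrac78\ln\big(1+\tfrac1{7u}\big)+\tfrac1{16}\ln(1+7u)+\tfrac1{16}\ln\big(1+\tfrac7u\big).
\end{align*}
The derivatives with respect to $w$ are
\[
\frac{u-3}{4(1+u)}\qquad\text{and}\qquad\frac{7(u-5)(u+3)}{16(1+7u)(u+7)} .
\]
The global optimum is $\ln3$ and the local optimum is $\ln5$. Thus Assumption~\ref{capacity} cannot be omitted from Theorem~\ref{thm1}.

\subsection{Impact of the Class-Conditional Distributions}

Let $K=2$, $\mathcal X=\{1,2\}$ and $P=(P_1+P_2)/2$, and let the model contain all classifiers. Both clients have uniform labels, so the shifts vanish. Given either label, let $x=y$ with probability $3/4$ at client $1$ and with probability $1/4$ at client $2$. On input $x$, the optimum of client $1$ assigns probability $3/4$ to the label $x$, while the global optimum assigns $1/2$. Thus Assumption~\ref{imbalance} cannot be omitted either.

\subsection{Impact of Class Imbalance}

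Both constants in Lemma~\ref{compare} are optimal for every choice of positive local and global class probabilities. Let $x=y$ always, so that $L^*=\tL_i^*=0$. Fix a class $a$. Define $f$ by letting $e^{f_k(x)}$ equal $1$ if $k=x$, equal $\varepsilon$ if $k=a\ne x$, and equal $\varepsilon^2$ otherwise. As $\varepsilon\downarrow0$,
\[
L(f)=\varepsilon\,P(y\ne a)+O(\varepsilon^2),\qquad
\tL_i(f)=\sum_{b\ne a}P_i(y=b)\,\frac{r_a\varepsilon}{r_b}+O(\varepsilon^2)
=r_a\varepsilon\,P(y\ne a)+O(\varepsilon^2).
\]
The ratio of the excess losses tends to $r_a$, and $a$ can be chosen so that $r_a=m$ or $r_a=M$.

\section{Conclusion}
\label{conclusion}

We proved the FedShift theorem by one classwise interpolation of logits, without identifying the local or the global optimum. The resulting inequality also shows that a local excess loss of $\varepsilon$ guarantees a global excess loss of at most $\varepsilon\max_k P(y=k)/P_i(y=k)$, and that this factor is optimal. In the proof of Theorem~\ref{thm1}, the local optimum only has to be at least as good as the interpolated classifiers. Finding useful restricted models with this property is a natural question for future work.

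\end{document}
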